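# A Fourth-Root Law for Covert Sign Patterns from I.I.D. Synthetic Data, in Small-Step or Large-Batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

How large a picture can synthetic data draw in a model's weights before the data gives it away? Dataset Policy Gradients (DPG) produce ordinary-looking text that leaves a prescribed pattern in the signs of a weight update. We study generators that sample examples independently and hide a random pattern at secret positions among $d$ weights. An auditor who knows the clean data distribution inspects the dataset.

We prove that any such generator that reliably gets all of $d^{1/4+\epsilon}$ pixels right is detectable, whatever the architecture and the correlations between gradients. This holds for a fixed number of sufficiently small SGD or Adam steps without weight decay, once the dataset size exceeds a polynomial in $\log d$ and a gradient tail parameter. It also holds for smooth, nondegenerate training at any learning rate with sufficiently large batches.

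The exponent is optimal. For one training step on a binary LM head, with at least $d\operatorname{polylog}d$ examples, the largest covert picture has (1) $d^{1/4+o(1)}$ pixels if every pixel must be right, (2) order $\sqrt d$ pixels if a vanishing fraction may be wrong, and (3) all $d$ pixels if examples may depend on one another.

## 1 Introduction

Thrush et al. (2026) use metagradients as rewards for a synthetic data generator. Training GPT-2 on samples from the generator writes the number `67`, or a $21\times21$ QR code, into the signs of the LM head update. The samples for `67` still read like Wikipedia rephrases. Could a better generator fill an entire weight matrix, using data that no test can tell apart from clean data?

We show that, in the training regimes above, it cannot. The obstacle is that DPG produces a distribution over examples, from which the dataset is then sampled. Our bounds apply to every such distribution, so better rewards or more RL do not avoid them.

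Here is the intuition when gradient coordinates are independent. Sampling noise moves the unluckiest of $m$ pixels about $\sqrt{2\log m}$ standard deviations the wrong way. The generator cannot know which pixel this will be, so it must push nearly all of them that far. The luckiest pixel then lands at $2\sqrt{2\log m}$. On clean data, the largest of the $d$ coordinates is only about $\sqrt{2\log d}$. These two numbers meet at $m=d^{1/4}$.

The gradients of a real model are strongly correlated, and the generator can exploit this. It can choose pixels that share most of their noise, and move other weights to disguise them. Our main result (Theorem 3.1) is that **no correlation structure raises the exponent above $1/4$**. The proof uses a small-set expansion argument to remove shared noise without knowing where the pixels are.

We then give a generator that attains the exponent when clean gradients are centered and sufficiently decorrelated, and the update follows the sign of their sum (Section 4.1). If a few wrong pixels are acceptable, as in a QR code, the exponent becomes $1/2$ (Section 4.2). If examples may be dependent, it becomes $1$ in the same binary LM head that attains the other two bounds (Section 4.3). Section 4.4 treats arbitrary learning rates.

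## 2 Related Work

**Synthetic data with hidden effects.** Subliminal learning (Cloud et al., 2025) and phantom transfer (Draganov et al., 2026) pass traits through apparently unrelated data. Wu et al. (2026) and Ye et al. (2026) extend DPG to richer behaviors. These works assess concealment with format constraints, filters, or judges. We ask what is possible against every test. Bogdanov et al. (2026) construct statistically undetectable backdoors, in a setting where the adversary supplies the model itself.

**Steganography.** Our notion of covertness follows Cachin (1998). Square-root laws in the size of the cover medium are well known (Ker, 2007; Bash et al., 2013), and Theorem 4.2 is an analogue in the number of weights. The dependent construction in Section 4.3 uses the standard idea of conditioning the cover on the message (Hopper et al., 2002).

**Sparse signal detection.** The closest mathematical work is that of Ingster (1997) and Donoho and Jin (2004). For independent Gaussian coordinates with equal shifts, the exponent $1/4$ can be read from their detection boundary. Our construction uses the truncated second-moment method from that literature. Extensions cover decaying correlations (Hall and Jin, 2010), weakly correlated designs (Arias-Castro et al., 2011), and equicorrelated groups (Kotekal and Gao, 2021). Kotekal and Gao, and Chhor et al. (2022), list detection rates for general covariance as open. We do not determine those rates. We bound the tradeoff between exact writing and detection uniformly over all covariances, all distributions of pixel positions, and all generators.

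**Graph decompositions.** Lemma 3 adapts the argument of Arora, Barak and Steurer (2010), and Steurer (2010), that a graph with many large eigenvalues has a small non-expanding set. We include a proof of the version we need.

## 3 Methods

Let $\mathcal X$ be a finite set of texts, and let $p$ be a *clean generator* with full support. Training on a dataset $D\in\mathcal X^n$ changes the weights by $\Delta(D)\in\mathbb R^d$. Limits are taken as $d\to\infty$, and the model, $\mathcal X$, $p$ and $n$ may vary with $d$.

A *scheme* has a finite-valued random key $K$, which determines a set $S_K\subseteq[d]$ of $m$ pixel positions. Given $K$, the picture $Y$ is uniform on $\{\pm1\}^{S_K}$. A fixed picture takes this form after a secret random mask is applied. For each $\omega=(K,Y)$, the scheme specifies an arbitrary generator $\pi_\omega$ on $\mathcal X$. Write
$$P=p^{\otimes n},\qquad P_\omega=\pi_\omega^{\otimes n},\qquad Q=\mathbb E_\omega P_\omega .$$
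Pixel $j$ is *wrong* if $Y_j\Delta_j(D)\le0$. The *error rate* is the expected fraction of wrong pixels. A scheme is

- *exact* if the probability that any pixel is wrong tends to $0$;
- *covert* if $\mathrm{TV}(P,Q)\to0$.

We make two assumptions about training.

**Assumption 1 (Unanimity).** There are nonconstant functions $g_1,\dots,g_d:\mathcal X\to\mathbb R$ and a fixed integer $T$ with the following property. Split $D$ into $T$ consecutive blocks of size $B=n/T$. If the $T$ block sums of $g_j$ are all positive, then $\Delta_j>0$. If they are all negative, then $\Delta_j<0$.

For a continuously differentiable loss $\ell$ and initial weights $\phi_0$, take $g(x)=-\nabla\ell(\phi_0,x)$, and suppose that no coordinate of $g$ is constant. Without weight decay, Assumption 1 holds for a single pass consisting of:

- one step of SGD or Adam at any learning rate, with $T=1$;
- any number of SGD steps at a sufficiently small constant learning rate, also with $T=1$;
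- $T$ steps of Adam or momentum SGD at a sufficiently small learning rate.

Indeed, as the learning rate vanishes, each batch gradient converges to its value at $\phi_0$, uniformly over the finitely many datasets. SGD adds these gradients with equal weights. In each coordinate, an Adam or momentum step has the sign of a positive combination of past negative gradients.

Let $a_j=(g_j-\mathbb E_pg_j)/\sqrt{\operatorname{Var}_pg_j}$. Let $V$ be the span of these functions, with inner product $\langle u,v\rangle=\mathbb E_p[uv]$. The gradient correlations are $C_{jk}=\langle a_j,a_k\rangle$.

**Assumption 2 (Sample size).** We have $n\ge(\kappa\log d)^{40}$, where $\kappa\ge1$ satisfies $\mathbb E_p e^{|v|/\kappa}\le2$ for every unit vector $v\in V$.

A finite $\kappa$ always exists. We have not optimized the exponent $40$.

### 3.1 Algorithm

Our construction depends on an effective dimension $R$, defined by
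$$\frac1R=\min_w\sum_{j,k}w_jw_kC_{jk}^2 ,$$
where $w$ ranges over probability vectors on $[d]$. It satisfies $d^2/\|C\|_F^2\le R\le d$.

> **Algorithm 1.** A generator with strength $t$.
> 1. Draw positions $j_1,\dots,j_m$ independently from a minimizer $w$. They form the key.
> 2. Given the picture, set $\vartheta=t\sum_{i}Y_i\,a_{j_i}$.
> 3. Return $\pi(x)=p(x)\big(1+\vartheta(x)/\sqrt n\big)$.
>
> If two positions coincide, return $p$ and use arbitrary distinct positions.

For one SGD step and the target $\Phi=\sum_iY_i\Delta_{j_i}/\sqrt{\operatorname{Var}_p g_{j_i}}$, the centered DPG reward of a text $x$ is proportional to $\vartheta(x)$. Algorithm 1 is therefore a single multiplicative policy update with the DPG reward.

### 3.2 Theory

The main theorem places no restriction on $C$, on the mean of the clean gradient, or on how the generator is found.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and fix $\alpha>1/4$. Every exact scheme with $m\ge d^{\alpha}$ satisfies $\mathrm{TV}(P,Q)\to1$.*

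All proofs not given in the text are in Appendix A.

The auditor need not know the scheme. For a given $m$ and a given vanishing bound on the failure probability, the attainable laws $Q$ form a convex set, since the key can select among schemes. The minimax theorem then gives one test that detects all of them with both error probabilities tending to $0$.

## 4 Results

### 4.1 Encoding an Exact Pattern Covertly

**Theorem 4.1.** *Suppose Assumption 1 holds with $T=1$, that $\mathbb E_pg=0$, that $|a_j(x)|\le b$ for all $j$ and $x$, and that $n\ge b^2m^2\log^4R$. With a suitable $t$, Algorithm 1 is*

*(a) covert and exact if $m=o(R^{1/4})$;*

*(b) covert with vanishing error rate if $m=o(R^{1/2})$.*

The condition $\mathbb E_pg=0$ holds for the log loss when the clean data is sampled from the target model. If $\|C\|_F^2=O(d)$, then $R=\Theta(d)$, and part (a) matches the exponent in Theorem 3.1.

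### 4.2 Encoding a Pattern That Tolerates Errors

The exponent in part (b) is also the best possible.

**Theorem 4.2.** *Suppose Assumption 1 holds and $n\ge d(\kappa\log d)^{40}$. Every covert scheme with $m/\sqrt d\to\infty$ has error rate at least $2^{-T}-o(1)$.*

For $T=1$, this is the error rate of guessing. The theorem also explains why we allow secret positions. For a public patch of growing size, it applies with $d=m$ and rules out covert writing with vanishing error rate.

### 4.3 Three Exponents in One LM Head

Let a text consist of features $h\in\{\pm1\}^d$ and a next token $y\in\{\pm1\}$, and let $p$ be uniform. Starting from $\phi_0=0$, take one step of SGD or Adam on the loss $\log(1+e^{-y\phi^\top h})$.

**Corollary 4.3.** *In this model, let $n\ge d\log^{41}d$ be odd.*

1. *Covert exact schemes exist for $m=o(d^{1/4})$. They do not exist for $m\ge d^{1/4+\epsilon}$, for any fixed $\epsilon>0$.*
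2. *Covert schemes with vanishing error rate exist for $m=o(\sqrt d)$. If $m/\sqrt d\to\infty$, every covert scheme has error rate at least $1/2-o(1)$.*
3. *If examples may be dependent, all $d$ pixels can be written with no errors and with $Q=P$.*

*Proof.* The functions $a_j=yh_j$ are independent uniform signs, so $R=d$, $b=1$ and $\kappa=O(1)$. Parts 1 and 2 follow from the three theorems. For part 3, draw a clean dataset. For each $j$ whose sum $\sum_{x\in D}a_j(x)$ has the wrong sign, negate feature $j$ in every example. Since $Y$ is uniform, the negations are independent fair coin flips given the clean dataset. They therefore preserve $P$. ∎

### 4.4 Training at Any Learning Rate

Now allow any number of steps, each on a fresh batch of size $B$. Suppose that $\Delta=\Psi(\hat p_1,\hat p_2,\dots)$, where $\hat p_l$ is the empirical distribution of batch $l$ and $\Psi$ does not depend on $B$. Call training *smooth and nondegenerate* if every $\Psi_j$ is differentiable at $(p,p,\dots)$, with nonzero differential on the product of simplices.

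For a smooth network, differentiability holds for SGD and for AdamW with $\epsilon_{\rm root}>0$, at every learning rate. Nondegeneracy says that each weight has some nonzero metagradient with respect to the data distribution.

**Corollary 4.4.** *Suppose training is smooth and nondegenerate, and $B$ exceeds a threshold depending only on $\Psi$ and $p$. Then no covert scheme is exact for $m\ge d^\alpha$, where $\alpha>1/4$ is fixed. Every covert scheme with $m/\sqrt d\to\infty$ has error rate at least $1/2-o(1)$.*

## 5 Conclusion

Under our assumptions, independently sampled data cannot covertly write exact sign patterns with more than $d^{1/4+o(1)}$ pixels, and a binary LM head attains this exponent. In that model, tolerating a few errors doubles the exponent, and allowing dependent examples doubles it again.

The results are asymptotic, and their constants give no numerical guarantee for the GPT-2 experiments. Our matching construction needs $T=1$. The exponent may be smaller for a particular model or for several Adam steps.

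## Implications

The bounds concern pictures read from individual weight signs. They do not limit other decoders or behavioral backdoors. They also assume an auditor who knows the clean distribution and has unlimited computation. Within this scope, it matters who does the sampling. A party that draws its own examples from a supplied generator is protected by these bounds, while a party that accepts a finished dataset is not.

## A Proofs

### A.1 Conventions and Cited Results

Rescale each $g_j$ to have variance $1$ under $p$. Put $\bar g_j=\sqrt n\,\mathbb E_pg_j$ and $\xi(v)=n^{-1/2}\sum_{x\in D}v(x)$. Let $G$ be a standard Gaussian vector in $V$. Vectors are *$s$-separated* if their pairwise distances are at least $s$. Throughout, $d$ is sufficiently large, and asymptotic bounds are uniform over the generators, keys and pictures under discussion.

**F1 (Chernozhukov et al., 2022).** Consider $N$ i.i.d. centered vectors in $\mathbb R^k$ whose coordinates are bounded by $b\ge1$ and have variances in $[1/2,2]$. The joint distribution function of their sum divided by $\sqrt N$ is uniformly within $O((b^2\log^5(kN)/N)^{1/4})$ of that of the Gaussian with the same covariance. If two centered Gaussian vectors have such variances, and their covariances differ entrywise by at most $\delta$, their distribution functions differ by $O(\sqrt\delta\log k)$.

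**F2 (Sudakov–Fernique and Gaussian Poincaré inequalities).** If $v_1,\dots,v_k$ are $s$-separated and $k\to\infty$, then $\mathbb E\max_i\langle v_i,G\rangle\ge(1-o(1))s\sqrt{\log k}$. For any vectors, $\operatorname{Var}\max_i\langle v_i,G\rangle\le\max_i\|v_i\|^2$.

**F3 (Contraction; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).** For independent uniform signs $Y_j$, $1$-Lipschitz functions $\psi_j$, and a bounded set $A\subset\mathbb R^m$,
$$\mathbb E\sup_{z\in A}\sum_jY_j\psi_j(z_j)\le\mathbb E\sup_{z\in A}\sum_jY_jz_j.$$

### A.2 Lemma 1

We first show that a generator which survives a simple audit behaves like a Gaussian shift.

Fix $c,\epsilon\in(0,1)$. Let $\mathcal V_0=\{a_1,\dots,a_d\}$, and let $\mathcal V\supseteq\mathcal V_0$ be a set of at most $2d$ unit vectors in $V$. Put $L=\kappa\log^2(nd)$ and
$$\mathcal X_{\mathcal V}=\{x:|v(x)|\le L\text{ for all }v\in\mathcal V\}.$$
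The audit event $E_{\mathcal V}$ requires that, for all $v,v'\in\mathcal V$:

1. every example lies in $\mathcal X_{\mathcal V}$;
2. the empirical mean of $vv'$ is within $n^{-1/5}$ of $\langle v,v'\rangle$;
3. $|\xi(v)|\le(1+\epsilon)\sqrt{2\log d}$.

For a generator $\pi$, let $\pi^{\mathcal V}$ be $\pi$ conditioned on $\mathcal X_{\mathcal V}$. Define its *shift* $\vartheta^{\mathcal V}\in V$ by $\langle v,\vartheta^{\mathcal V}\rangle=\sqrt n\,\mathbb E_{\pi^{\mathcal V}}v$ for all $v\in V$.

**Lemma 1.** *Under Assumption 2, $P(E_{\mathcal V}^c)\le d^{-\epsilon}$. Moreover, if $\pi^{\otimes n}(E_{\mathcal V})\ge c$, then:*

*(a) For $N\in\{B,n\}$ independent samples from $\pi^{\mathcal V}$, the joint distribution function of $\big(N^{-1/2}\sum_iv(x_i)\big)_{v\in\pm\mathcal V}$ is uniformly within $o(1)$ of that of $\big(\langle v,\sqrt{N/n}\,\vartheta^{\mathcal V}+G\rangle\big)_{v\in\pm\mathcal V}$.*

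*(b) $\max_j|\langle a_j,\vartheta^{\mathcal V}-\vartheta^{\mathcal V_0}\rangle|=o(1)$.*

*Proof.* Assumption 2 gives $L\le n^{1/10}$ and $p(\mathcal X_{\mathcal V}^c)\le4d\,e^{-\log^2(nd)}$. The second bound is smaller than every fixed inverse power of $nd$, which handles condition 1. Since $\mathbb E_pv^4\le48\kappa^4$, Cauchy–Schwarz shows that conditioning $p$ on $\mathcal X_{\mathcal V}$ changes the means of $v$ and $vv'$ by $o(1/n)$.

After this conditioning, Hoeffding's inequality bounds the failure probability of condition 2 by $2e^{-n^{1/5}/8}$ for each pair. Bernstein's inequality bounds that of condition 3 by $2d^{-(1+\epsilon)^2+o(1)}$ for each $v$. A union bound proves the first claim.

Now suppose $\pi^{\otimes n}(E_{\mathcal V})\ge c$. Samples from $\pi^{\mathcal V}$ also pass the audit with probability at least $c$. By Hoeffding's inequality, with probability $1-o(1)$ all their empirical means of $v$ and $vv'$ are within $n^{-1/5}$ of the expectations under $\pi^{\mathcal V}$. Some dataset has both properties, so
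$$\operatorname{Cov}_{\pi^{\mathcal V}}(v,v')=\langle v,v'\rangle+O(n^{-1/5}).$$
The two parts of F1 now give (a).

Finally, $\pi(\mathcal X_{\mathcal V})\ge c^{1/n}$, so $\mathrm{TV}(\pi^{\mathcal V},\pi^{\mathcal V_0})=O(1/n)$. Under both laws $|a_j|\le L$. The difference in (b) is therefore $O(L/\sqrt n)$. ∎

### A.3 Lemma 2

A low-dimensional family cannot fit a random picture.

**Lemma 2.** *Let $W\subseteq\mathbb R^J$ be a subspace of dimension $k$, and let $Y$ be uniform on $\{\pm1\}^J$. With probability at least $1-(|J|+1)^ke^{-|J|/18}$, every $f\in W$ has $Y_jf_j\le0$ for at least $|J|/3$ indices.*

*Proof.* The sets $\{j:f_j>0\}$ form a class of VC dimension at most $k$. By Sauer's lemma, there are at most $(|J|+1)^k$ of them. By Hoeffding's inequality, $Y$ agrees with the $\pm1$ indicator of any one of them in more than $2|J|/3$ places with probability at most $e^{-|J|/18}$. ∎

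### A.4 Lemma 3

**Lemma 3.** *For $\gamma,\rho\in(0,1)$, there is a constant $\theta_0>0$ with the following property. Let $M$ be a symmetric, entrywise nonnegative matrix of order at most $d$. Suppose its row sums are at most $1$ and have average at least $1/8$. Then, for some $\theta\ge\theta_0$, some nonempty principal submatrix has all row sums at least $\theta$ and at most $d^\gamma$ eigenvalues above $\rho\theta$.*

*Proof.* If a principal submatrix has average row sum at least $2\theta$, repeatedly delete any index whose current row sum is below $\theta$. Each deletion removes total weight less than $2\theta$. A nonempty submatrix with all row sums at least $\theta$ therefore remains. Begin by doing this with $\theta=1/16$.

Call the current submatrix $M$ and its order $N$. Suppose it has more than $d^\gamma$ eigenvalues above $\tau=\rho\theta$. We will find a much smaller submatrix whose row sums are still bounded below by a constant.

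Let $k=\lfloor\gamma\log d/(4\log(1/\tau))\rfloor$. Then $\operatorname{tr}M^{2k}\ge d^{\gamma/2}$, so some basis vector $e$ satisfies
$$\|M^ke\|^2\ge d^{\gamma/2}/N\ge1/d.$$
The matrix $M$ does not increase $\ell^1$ or $\ell^2$ norms. Hence, for some $i<k$, the nonnegative vector $f=M^ie$ satisfies
$$\|f\|_1\le1,\qquad\|f\|^2\ge d^{\gamma/2}/N,\qquad\|Mf\|^2\ge d^{-1/k}\|f\|^2\ge\lambda\|f\|^2,$$
where $\lambda=\tau^{8/\gamma}$.

Put $h=f+Mf$. Then $\|h\|_1\le2$ and $\|f\|\le\|h\|\le2\|f\|$. Nonnegativity gives
$$h^\top Mh\ge2\|Mf\|^2\ge\tfrac\lambda2\|h\|^2.$$
Obtain $z$ from $h$ by zeroing the entries below $d^{\gamma/4}/N$. The removed part has squared norm at most $2d^{\gamma/4}/N=o(\|h\|^2)$. Thus $z^\top Mz\ge\frac\lambda4\|z\|^2$, and $z$ has at most $2Nd^{-\gamma/4}$ nonzero entries. By Cauchy–Schwarz,
$$\sum_{j,l}M_{jl}\min(z_j^2,z_l^2)\ \ge\ \frac{(z^\top Mz)^2}{\sum_{j,l}M_{jl}\max(z_j^2,z_l^2)}\ \ge\ \frac{\lambda^2}{32}\|z\|^2 .$$
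Write the first and last expressions as integrals over the level sets $\{j:z_j^2>y\}$, $y\ge0$. Some nonempty level set then has average row sum at least $\lambda^2/32$. Deleting indices as above gives a submatrix with the new value $\theta=\lambda^2/64$.

Each repetition divides the order by at least $d^{\gamma/5}$. The process stops within $5/\gamma$ repetitions, so the final $\theta$ is bounded below in terms of $\gamma$ and $\rho$. ∎

### A.5 Lemma 4

The next lemma removes shared noise from a secret set. The decomposition depends on the distribution of the set, and not on its realization.

Fix $0<\beta<\alpha\le1$ and $\epsilon\in(0,1)$. Let $d^\alpha\le m\le d$, $q=\lceil d^\beta\rceil$ and $\gamma=(\alpha-\beta)/4$. Call a random set $J\subseteq[d]$ *large* if $|J|\le m$ always and $\mathbb E|J|\ge m/(\log d)^{O(1)}$.

**Lemma 4.** *Let $r_1,\dots,r_d\in V$ be deterministic, and let $s>0$. Suppose a large set $J$ never contains $q$ indices whose vectors are $s$-separated. Then there are deterministic decompositions $r_j=u'_j+r'_j$ and a large set $J'\subseteq J$, determined by $J$, such that*
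$$\max_{j\in J'}\|r'_j\|\le(1+\epsilon)\frac s{\sqrt2},\qquad\dim\operatorname{span}\{u'_j:j\in J'\}=O(md^{-\gamma}).$$

*Proof.* **Building a graph.** Indices with $\Pr(j\in J)<1/d$ contribute at most $1$ to $\mathbb E|J|$. Group the others dyadically by this probability. We obtain a set $A$ and a number $w$ such that $w/2<\Pr(j\in J)\le w$ on $A$, and $J\cap A$ is large. Replace $J$ by $J\cap A$.

Let $H=\lfloor d^{2\gamma}\rfloor$. For each value of $J$, fix a maximal graph $\Gamma_J$ on $J$ with degrees at most $H$, all of whose edges satisfy $\|r_j-r_l\|<s$. By maximality, any two vertices of degree below $H$ at distance less than $s$ are adjacent. There are fewer than $Hq$ vertices of degree below $H$, since otherwise greedy selection would find $q$ of them that are $s$-separated.

Let $M$ be the expected adjacency matrix of $\Gamma_J$, indexed by $A$ and divided by $wH$. Its row sums are at most $1$. Since $Hq=o(\mathbb E|J|)$, its entries sum to at least
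$$(\mathbb E|J|-Hq)/w\ge|A|/4.$$

**Finding clusters.** Put $\rho=\epsilon/(1+\epsilon)$. Removing fewer than $|A|/16$ indices leaves total weight at least $|A|/8$. We can therefore apply Lemma 3 repeatedly to obtain disjoint clusters $U$ covering at least $|A|/16$ indices.

In one cluster, let $\delta_j\in[\theta,1]$ be the row sums of $M_U$. The operator $\operatorname{diag}(\delta)^{-1}M_U$ is self-adjoint on $\ell^2(\delta)$, with eigenvalues at most $1$. Every nonzero $f$ in the span of its eigenvectors with eigenvalue above $\rho$ satisfies $f^\top M_Uf>\rho\theta\|f\|^2$. By Lemma 3, this span has dimension at most $d^\gamma$.

Project the $V$-valued function $j\mapsto r_j$ onto this span, coordinate by coordinate in $V$. Call the projection $u'$ and the remainder $r'$. Outside the clusters, set $u'_j=0$. Within a cluster, the vectors $u'_j$ span at most $d^\gamma$ dimensions. Expanding in eigenvectors gives
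$$s^2\sum_{j\in U}\delta_j\ \ge\ \sum_{j,l\in U}M_{jl}\|r_j-r_l\|^2\ \ge\ 2(1-\rho)\sum_{j\in U}\delta_j\|r'_j\|^2 .$$
Call $j\in U$ *short* if $\|r'_j\|\le(1+\epsilon)s/\sqrt2$. By Markov's inequality, short indices carry at least a $\rho$ fraction of $\sum_{j\in U}\delta_j$. There are thus at least $\rho\theta_0|U|$ of them.

**Choosing $J'$.** Call a cluster *crowded* if $|J\cap U|\ge\theta_0H/2$. Let $J'$ consist of the short indices of $J$ in crowded clusters. At most $2m/(\theta_0H)$ clusters are crowded, which gives the dimension bound.

For $j\in U$, the expected number of $\Gamma_J$-edges from $j$ into $U$ is $wH\delta_j$. Therefore
$$wH\theta_0\le H\Pr(j\in J,\ U\text{ is crowded})+w\theta_0H/2.$$
The probability on the right is at least $w\theta_0/2$. Summing over short indices gives $\mathbb E|J'|\ge\rho\theta_0^2w|A|/32$. Since $w|A|\ge\mathbb E|J|$, the set $J'$ is large. ∎

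### A.6 Theorem 3.1

*Proof.* Choose $\beta\in(1/4,\alpha)$, and define $q$ and $\gamma$ as in A.5. Since $1<\beta^{-1/2}<2$, we can fix $\epsilon\in(0,1)$ so small that $\lambda=(1+\epsilon)^2/\sqrt\beta$ satisfies
$$\lambda x-1\le x-2\epsilon\qquad\text{for all }0<x\le(1+\epsilon)^2.\tag{1}$$
This is the only use of $\alpha>1/4$.

Suppose, for a contradiction, that $\mathrm{TV}(P,Q)\le1-4c$ along a subsequence, for a constant $c>0$.

**Step 1: Restrict to generators that survive audits.** Let $h(D)=\min(1,P(D)/Q(D))$. Then $\mathbb E_Qh\ge4c$, so $\mathbb E_{P_\omega}h\ge2c$ with probability at least $2c$ over $\omega$. For every event $E$, we have $\mathbb E_Q[h1_{E^c}]\le P(E^c)$. Markov's inequality gives
$$\Pr\big(\mathbb E_{P_\omega}h\ge2c\text{ and }P_\omega(E)<c\big)\le P(E^c)/c.\tag{2}$$

Let $\delta\to0$ be the probability that the scheme has a wrong pixel. Let $\Omega$ be the set of $\omega$ satisfying
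$$\mathbb E_{P_\omega}h\ge2c,\qquad P_\omega(E_{\mathcal V_0})\ge c,\qquad P_\omega(\text{some pixel is wrong})\le\sqrt\delta.$$
By (2), Lemma 1 and Markov's inequality, $\Pr(\Omega)\ge c$. The keys with $\Pr(\Omega\mid K)\ge c/2$ therefore have probability at least $c/2$.

Define a law $\nu$ as follows. Draw $K$ conditioned on being such a key, and then draw $Y$ uniformly subject to $(K,Y)\in\Omega$. Relative to the original laws, $\nu$ has density at most $4/c^2$, and $\nu(\cdot\mid K)$ has density at most $2/c$. From now on, keys and pictures have law $\nu$. By (2) and Lemma 1, every deterministic $\mathcal V$ as in A.2 satisfies
$$\nu\big(P_\omega(E_{\mathcal V})<c\big)=O(d^{-\epsilon}).\tag{3}$$

**Step 2: Find a common margin.** Define the margin of pixel $j$ by
$$\mu_j(\omega)=Y_j\big(\bar g_j+\langle a_j,\vartheta_\omega^{\mathcal V_0}\rangle\big).$$
A block's *vote* on pixel $j$ is $Y_jB^{-1/2}\sum g_j(x)$, where the sum is over that block. By Assumption 1, a pixel with $T$ negative votes is wrong.

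Fix $\omega\in\Omega$ and sample from $\pi_\omega^{\mathcal V_0}$. The probability of a wrong pixel is at most $\sqrt\delta/c$. The blocks are independent. By Lemma 1(a), the votes of one block have, up to $o(1)$, the joint distribution function of
$$\mu_j/\sqrt T+Y_j\langle a_j,G\rangle.\tag{4}$$
Each single vote is negative with probability at most $(\sqrt\delta/c)^{1/T}=o(1)$. Hence $\min_j\mu_j\to\infty$ uniformly on $\Omega$.

Condition 3 of the audit and Lemma 1(a) give $|\langle a_j,\vartheta_\omega^{\mathcal V_0}\rangle|\le\log d$. By Lemma 2, with conditional probability $1-o(1)$ given $K$, at least $m/3$ pixels have $Y_j\bar g_j\le0$. Those pixels have $\mu_j\le\log d$.

Let $t_{K,j}$ be the least $y$ with $\nu(\mu_j\le y\mid K)\ge1/10$. We have just shown that $\sum_j\nu(\mu_j\le\log d\mid K)\ge0.3m$. It follows that at least $m/5$ pixels have $t_{K,j}\le\log d$. Cover $[1,\log d]$ by $O(\log\log d)$ intervals of ratio $1+\epsilon$. For one of them, the set
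$$J^0=\{j\in S_K:\ t\le t_{K,j}\le(1+\epsilon)t\}$$
is large. Here $t$ is deterministic, and $t\to\infty$.

**Step 3: Exactness forces pixels to share noise.** Put $s_0=(1+\epsilon)^2t/\sqrt{\log q}$. We claim that $J^0$ never contains $q$ indices whose vectors $a_j$ are $s_0$-separated.

Suppose it does for some key. By averaging over $Y$, there is an $\omega\in\Omega$ for which at least $q/10$ of these indices have $\mu_j\le(1+\epsilon)t$. At least $q/20$ of those have the same sign $Y_j$.

Let $k=\lfloor\frac12(q/20)^{1/T}\rfloor$, and consider any group of $k$ of these indices. By F2, the maximum of $-Y_j\langle a_j,G\rangle$ over the group has variance at most $1$ and mean at least
$$(1-o(1))(1+\epsilon)^2t/\sqrt T.$$
By (4), and because $t\to\infty$, a fresh block casts a negative vote on some member of the group with probability $1-o(1)$.

Start with $(2k)^T$ of the indices. Before each block, split the surviving indices into groups of size $k$. By Markov's inequality, at least half of the groups receive a negative vote with probability $1-o(1)$. Keep one negatively voted index from each of exactly half of the groups. This divides the number of survivors by $2k$.

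After $T$ blocks, with probability $1-o(1)$, one index has received only negative votes. This contradicts the bound $\sqrt\delta/c$ and proves the claim.

**Step 4: Surviving the audit forces them to share more.** For a constant $x\in(0,(1+\epsilon)^2]$, let $\mathcal H(x)$ be the following statement. There are deterministic decompositions $a_j=u_j+r_j$ and a large set $J\subseteq J^0$, determined by $K$, such that:

- the vectors $u_j$ with $j\in J$ span $O(md^{-\gamma})$ dimensions;
- no $q$ indices in $J$ have $(xt/\sqrt{\log q})$-separated vectors $r_j$.

Step 3 proves $\mathcal H((1+\epsilon)^2)$, with $u_j=0$. We show that $\mathcal H(x)$ implies both $x\ge2\epsilon$ and $\mathcal H(x-\epsilon)$. A bounded number of applications then gives a contradiction.

Assume $\mathcal H(x)$ and apply Lemma 4. Replace $u_j$, $r_j$ and $J$ by $u_j+u'_j$, $r'_j$ and $J'$. The dimension bound still holds, and for $j\in J$,
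$$\|r_j\|\le\sigma:=\frac{(1+\epsilon)xt}{\sqrt{2\log q}}=o(t).$$
Let $\mathcal V=\mathcal V_0\cup\{r_j/\|r_j\|:r_j\ne0\}$. This set does not depend on the key.

Set $J=\emptyset$ for keys with $|J|<\frac12\mathbb E|J|$, and for keys with $\nu(P_\omega(E_{\mathcal V})<c\mid K)>1/10$. By (3), $J$ remains large. For each remaining key, choose a picture with $\omega\in\Omega$ such that:

1. $P_\omega(E_{\mathcal V})\ge c$;
2. at most $|J|/5$ indices in $J$ have $\mu_j<t$;
3. for every $\vartheta\in V$, at least $|J|/3$ indices in $J$ have $Y_j(\bar g_j+\langle u_j,\vartheta\rangle)\le0$.

Such a picture exists because, given $K$, these conditions fail with probabilities at most $1/10$, $1/2$ and $o(1)$. The second bound follows from Markov's inequality and $t\le t_{K,j}$. The third follows from Lemma 2, applied to a subspace of dimension $O(md^{-\gamma})=o(|J|/\log d)$.

Use condition 3 with $\vartheta=\vartheta_\omega^{\mathcal V}$. Together with condition 2 and Lemma 1(b), it shows that at least $2|J|/15$ indices in $J$ satisfy
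$$Y_j\langle r_j,\vartheta_\omega^{\mathcal V}\rangle\ge t-o(1).\tag{5}$$
Keep those with the more common sign $Y_j$, and call this set $J''$. It is large. It is also a function of $K$ alone, since we fixed one picture for each key.

On $E_{\mathcal V}$, every $j\in J''$ satisfies
$$Y_j\xi(r_j)\le(1+\epsilon)\sigma\sqrt{2\log d}\le\lambda xt.$$
By condition 1, Lemma 1(a) and (5), with probability at least $c-o(1)$,
$$\max_{j\in J''}Y_j\langle r_j,G\rangle\le(\lambda x-1)t+o(1).$$
This maximum has standard deviation at most $\sigma=o(t)$, and $Y_j$ is constant on $J''$. Chebyshev's inequality and (1) therefore give, for each remaining key,
$$0\le\mathbb E_G\max_{j\in J''}\langle r_j,G\rangle\le(x-2\epsilon+o(1))\,t .$$
Thus $x\ge2\epsilon$. By F2, no $q$ indices in $J''$ have $((x-\epsilon)t/\sqrt{\log q})$-separated vectors $r_j$. This proves $\mathcal H(x-\epsilon)$. ∎

### A.7 Theorem 4.1

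*Proof.* Choose $t>0$ with $e^{t^2}=\sqrt R$ in case (a), and with $e^{t^2}=\sqrt R/m$ in case (b). In both cases,
$$t\to\infty,\qquad t^2\le\log R,\qquad m^2e^{t^2}/R\to0.$$
Put $\zeta=tmb/\sqrt n$. Then $t^2\zeta\to0$ and $|\vartheta(x)|/\sqrt n\le\zeta$. Since $\mathbb E_p\vartheta=0$, the function $\pi$ is a probability distribution.

Positions coincide with probability at most $m^2\sum_jw_j^2\le m^2/R\to0$. We may therefore analyze the algorithm without its fallback, using $m$ independent signs $Y_i$.

**Accuracy.** Under $\pi^{\otimes n}$, the variable $Y_i\xi(a_{j_i})$ has mean $t(1+e_i)$, where
$$e_i=\sum_{l\ne i}Y_iY_lC_{j_ij_l}.$$
Its variance is at most $1+\zeta$. Since $\mathbb Ee_i^2\le m/R$, we have $|e_i|\le R^{-1/8}$ except with probability $mR^{-3/4}$. When this holds, Bernstein's inequality gives
$$\pi^{\otimes n}\big(Y_i\xi(a_{j_i})\le0\big)\le\exp\Big(-\frac{t^2(1-R^{-1/8})^2}{2(1+2\zeta)}\Big)\le2e^{-t^2/2}.$$
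Each pixel is thus wrong with probability at most $mR^{-3/4}+2e^{-t^2/2}$. This is $o(1/m)$ in case (a) and $o(1)$ in case (b).

**Covertness.** Let $Z_\vartheta$ be the likelihood ratio of $\pi^{\otimes n}$ to $P$. Then
$$\mathbb E_P[Z_\vartheta Z_{\vartheta'}]=(1+\langle\vartheta,\vartheta'\rangle/n)^n\le e^{\langle\vartheta,\vartheta'\rangle}.$$
Define
$$F(\vartheta)=m\sum_kw_k\big(\cosh(t\langle a_k,\vartheta\rangle)-1\big)\ge0.$$
For an independent copy $\vartheta'$, we have $\mathbb E_{\vartheta'}e^{\langle\vartheta,\vartheta'\rangle}=(1+F(\vartheta)/m)^m\le e^{F(\vartheta)}$.

First-order optimality of $w$ gives $\sum_jw_jC_{jk}^2=1/R$ whenever $w_k>0$. Also, $\cosh(t^2y)\le1+y^2e^{t^2}$ for $|y|\le1$. Hence
$$\mathbb EF=m\sum_kw_k\Big[\Big(\sum_jw_j\cosh(t^2C_{jk})\Big)^m-1\Big]\le m\big[(1+e^{t^2}/R)^m-1\big]\to0.$$

Let $\delta=\sqrt{\mathbb EF}$ and $\bar Z=\mathbb E_\vartheta[Z_\vartheta1_{F(\vartheta)\le\delta}]$. Then $\mathbb E_P\bar Z\ge1-\delta$ and $\mathbb E_P\bar Z^2\le e^\delta$, so $\mathbb E_P|\bar Z-1|\to0$. The omitted part of the mixture has mass at most $\delta$. Therefore $\mathrm{TV}(P,Q)\to0$. ∎

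### A.8 Theorem 4.2

*Proof.* Let $\mathcal V$ consist of $\mathcal V_0$ and an orthonormal basis of $V$. Let $z(x)$ be the vector of values of the basis functions at $x$. Put $\Lambda=(m/\sqrt d)^{1/2}\to\infty$ and $N=\lfloor n/2\rfloor$. The hypothesis on $n$ gives $N\ge dL^4$.

From two disjoint lists of $N$ examples, with vectors $z_i$ and $z_i'$, form
$$W_1=\frac1N\sum_i(z_i^\top z'_i)^2,\qquad W_2=\frac1N\Big(\sum_iz_i\Big)^\top\Big(\sum_iz'_i\Big).$$
Under $P$, we have $\mathbb EW_1=\mathbb EW_2^2=\dim V\le d$. The event
$$E=E_{\mathcal V}\cap\{W_1\le\Lambda^2d,\ |W_2|\le\Lambda\sqrt d\}$$
therefore has probability $1-o(1)$ under $P$, and hence under $Q$. Outside a set of $\omega$ of probability $o(1)$, we have $P_\omega(E)=1-o(1)$. Fix such an $\omega$ and sample from $\pi_\omega^{\mathcal V}$. This changes the law of the dataset by $o(1)$ in total variation.

**The shift is short.** Let $v=\mathbb EW_1$. Since $\|z\|^2\le dL^2$,
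$$\operatorname{Var}W_1\le vd^2L^4/N\le vd.$$
The event $E$ has probability at least $1/2$, so Chebyshev's inequality forces $v\le2\Lambda^2d$.

The covariance matrix of $z$ has squared Frobenius norm at most $\|\mathbb Ezz^\top\|_F^2=v$. With $y=N\|\mathbb Ez\|^2$, it follows that
$$\mathbb EW_2=y,\qquad\operatorname{Var}W_2\le v+2y\sqrt v.$$
Chebyshev's inequality now gives $y\le\Lambda\sqrt d+\sqrt{2(v+2y\sqrt v)}$, so $y=O(\Lambda\sqrt d)$. Thus $\|\vartheta_\omega^{\mathcal V}\|^2=ny/N\le\Theta^2$ for a deterministic $\Theta$ with $\Theta^2=O(m/\Lambda)=o(m)$.

**A short shift cannot fit the picture.** Let $\mathsf N$ be the standard normal distribution function, and define the $1$-Lipschitz functions
$$\psi_j(y)=\mathsf N\big((\bar g_j+y)/\sqrt T\big)-\tfrac12.$$
By Lemma 1(a), a block casts a negative vote on pixel $j$ with probability
$$f_j(\omega)=\tfrac12-Y_j\psi_j(\langle a_j,\vartheta_\omega^{\mathcal V}\rangle)+o(1).$$
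For each key, F3 gives
$$\mathbb E_Y\sup_{\|\vartheta\|\le\Theta}\frac1m\sum_{j\in S_K}Y_j\psi_j(\langle a_j,\vartheta\rangle)\le\frac\Theta m\,\mathbb E_Y\Big\|\sum_{j\in S_K}Y_ja_j\Big\|\le\frac\Theta{\sqrt m}=o(1).$$
The exceptional values of $\omega$ contribute $o(1)$, because $|\psi_j|\le1/2$. Hence the average of $f_j(\omega)$ over $\omega$ and $j$ is at least $1/2-o(1)$.

By Assumption 1 and the independence of the blocks, pixel $j$ is wrong with probability at least $f_j(\omega)^T$. Jensen's inequality completes the proof. ∎

### A.9 Corollary 4.4

*Proof.* Represent the differential of $\Psi_j$ in its $l$-th argument by a function $\tau_{j,l}:\mathcal X\to\mathbb R$ with $\mathbb E_p\tau_{j,l}=0$. Combine the $i$-th examples of all batches into a tuple $\tilde x_i$. Under $P$, and under each $P_\omega$, these $B$ tuples are i.i.d. Define
$$g_j(x_1,x_2,\dots)=\Psi_j(p,p,\dots)+\sum_l\tau_{j,l}(x_l).$$
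Nondegeneracy makes each $g_j$ nonconstant. The update $\tilde\Delta=B^{-1}\sum_ig(\tilde x_i)$ satisfies Assumption 1 with $T=1$. Its tail parameter $\kappa$ does not depend on $B$.

For fixed $\Psi$ and $p$, differentiability gives $\Delta-\tilde\Delta=o_P(B^{-1/2})$ as $B\to\infty$. Each $\sqrt B\,\tilde\Delta_j$ either diverges in probability or has a nondegenerate Gaussian limit. We can therefore choose the threshold on $B$ so that $B\ge d(\kappa\log d)^{40}$ and
$$P(\operatorname{sign}\Delta\ne\operatorname{sign}\tilde\Delta)\le1/d.$$
For a covert scheme, the same event has probability $o(1)$ under $Q$. Replacing $\Delta$ by $\tilde\Delta$ thus preserves exactness and changes the error rate by $o(1)$. Theorems 3.1 and 4.2, applied to $\tilde\Delta$, give the two claims. ∎
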